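# A Single Induction for the Sample Complexity of Proper Comparative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparative learning, the labels come from a source class and the learner competes with a benchmark class. Ashkezari and Urner (2025) showed that the sample complexity of empirical risk minimization over the benchmark lies between $\Omega((d+\log(1/\delta))/\epsilon)$ and $\tilde O((d+\log(1/\delta))/\epsilon^2)$, where $d$ is the one-sided mutual graph dimension. Their upper bound invokes the Vapnik–Chervonenkis uniform convergence theorem, which carries nearly all of the difficulty. We give a short proof of both bounds from first principles, for partial multiclass hypotheses and with explicit constants. One induction on the sample size replaces the usual combination of symmetrization, random signs, the Sauer–Shelah lemma and Hoeffding's inequality. The only tail bound used is Markov's inequality.

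**Keywords:** comparative learning, sample complexity, uniform convergence, shattering

## 1. Introduction

Guarantees for empirical risk minimization (ERM) in the PAC framework usually come from uniform convergence: if every hypothesis has an empirical loss close to its true loss, then minimizing one nearly minimizes the other. Vapnik and Chervonenkis (1971) showed that this happens whenever the loss functions shatter no large set. Many later variants of PAC learning are analyzed by a reduction to their theorem.

*Comparative learning* (Hu and Peale, 2023) is one such variant. The data are realizable by a *source class*, and the learner must do almost as well as the best member of a *benchmark class*. Ashkezari and Urner (2025) studied learners whose output belongs to the benchmark. Their main result, Theorem 4 of that paper, bounds the sample complexity of benchmark-ERM from both sides by the *one-sided mutual graph dimension*. For the upper bound, they observe that this parameter controls a VC dimension and then appeal to uniform convergence.

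That reduction is brief, but the theorem behind it is not. Its standard proof (Vapnik and Chervonenkis, 1971; Shalev-Shwartz and Ben-David, 2014) has five steps:

1. Replace the true loss by the loss on a second sample.
2. Exchange points between the two samples at random.
3. Bound the number of loss patterns by an induction (Sauer, 1972; Shelah, 1972).
4. Apply Hoeffding's inequality to each pattern and take a union bound.
5. Solve an inequality in $n$ and $\log n$ for the sample size.

The PAC-Bayesian proof of Catoni (2004) improves the constants, and still uses a second sample, exchangeability and a count of patterns. Chaining removes a logarithmic factor at the cost of further work (Talagrand, 1994).

In this work we show that the induction of step 3 can do the whole job. We apply it to the expected supremum of a product over the sample, in place of the number of patterns. Markov's inequality then gives the sample size directly.

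Several ingredients are known. Splitting a class at a point and comparing the shattered sets of the two parts is the usual proof of Pajor's (1985) form of the Sauer–Shelah lemma. The probability that a random tuple is shattered appears in Talagrand (1987) and Hanneke (2012), and Goel et al. (2023) use the averaged splitting step, inequality (2) below, for prediction with abstentions. Weighted forms of shattering are used by Alon et al. (2021) and Hanneke and Shaeiri (2026). For a single function, our product is the wealth process of testing by betting (Waudby-Smith and Ramdas, 2024). What is new, to our knowledge, is that its supremum over a class obeys a matching recursion, inequality (1), and hence the bound of Lemma 5.

**Overview and Summary of Contributions**

- We prove the theorem of Ashkezari and Urner in its full generality (Theorem 3), without citing any result from learning theory.
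- The upper bound rests on one inequality (Lemma 5), whose proof is only a few lines longer than that of the Sauer–Shelah lemma alone. The argument also covers distributions for which the source class has infimal loss zero but no member attains it.
- For the lower bound (Lemma 4) we keep the known construction and shorten its analysis, which needs no Chernoff bound.

## 2. Formal Setup

Let $\mathcal X$ be a domain and $\mathcal Y$ a finite or countable label set. A *partial hypothesis* is a map $h:\mathcal X\to\mathcal Y\cup\{\star\}$, where $\star\notin\mathcal Y$. Its loss on an example $(x,y)\in\mathcal X\times\mathcal Y$ is
$$\ell_h(x,y)=\mathbb 1[h(x)\ne y],$$
so predicting $\star$ is always an error. For a distribution $P$ on $\mathcal X\times\mathcal Y$ and a sample $S=(z_1,\dots,z_n)$ of examples, write
$$\mathcal L_P(h)=\mathbb E_{z\sim P}\,\ell_h(z),\qquad \mathcal L_S(h)=\frac1n\sum_{i=1}^n\ell_h(z_i),\qquad \operatorname{opt}_P(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_P(h).$$

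A class $\mathcal F$ of $\{0,1\}$-valued functions *shatters* a tuple $(z_1,\dots,z_k)$ if the vectors $(f(z_1),\dots,f(z_k))$, $f\in\mathcal F$, exhaust $\{0,1\}^k$. The entries of a shattered tuple are necessarily distinct. The empty tuple is shattered exactly when $\mathcal F\neq\emptyset$.

As is customary, we assume that the suprema and events below are jointly measurable in the points involved. This is automatic for countable domains and for countable classes of measurable functions. General guarantees for ERM require some convention of this kind (Blumer et al., 1989).

### 2.1. The Comparative Learning Framework

Fix two nonempty classes of partial hypotheses, the source $\mathcal S$ and the benchmark $\mathcal B$. A *benchmark-ERM* is a learner that maps each sample $S$ to a minimizer of $\mathcal L_S$ over $\mathcal B$.

**Definition 1 (Benchmark-ERM Sample Complexity)** *For $\epsilon,\delta\in(0,1)$, let $\mathrm n^{\mathrm{ERM}}_{\mathcal S,\mathcal B}(\epsilon,\delta)$ be the least positive integer $n_0$ such that*
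$$\Pr_{S\sim P^n}\big[\mathcal L_P(\mathcal A(S))\le \operatorname{opt}_P(\mathcal B)+\epsilon\big]\ge1-\delta$$
*for every $n\ge n_0$, every benchmark-ERM $\mathcal A$, and every $P$ with $\operatorname{opt}_P(\mathcal S)=0$. If there is no such integer, the value is $\infty$.*

## 3. Proper Comparative Learning

The relevant parameter is due to Ashkezari and Urner (2025).

**Definition 2 (One-sided Mutual Graph Dimension)** *The pair $(\mathcal S,\mathcal B)$ one-sided graph-shatters $U\subseteq\mathcal X$ if some $s\in\mathcal S$ avoids the value $\star$ on $U$ and, for each $V\subseteq U$, some $b_V\in\mathcal B$ satisfies*
$$\{x\in U: b_V(x)=s(x)\}=V.$$
*The dimension $d_G^{\rightarrow}(\mathcal S,\mathcal B)$ is the supremum of the sizes of such finite sets $U$.*

### Benchmark-ERM comparative learning

We prove their Theorem 4 in the following explicit form.

**Theorem 3** *Let $(\mathcal S,\mathcal B)$ be any pair of partial classes and let $d=d_G^{\rightarrow}(\mathcal S,\mathcal B)$. Then*
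$$\frac{d+\ln\frac1\delta}{20\,\epsilon}\;\le\;\mathrm n^{\mathrm{ERM}}_{\mathcal S,\mathcal B}(\epsilon,\delta)\;\le\;\left\lceil\frac{36}{\epsilon^2}\left(d\ln\frac6\epsilon+\ln\frac2\delta\right)\right\rceil .$$
*The upper bound holds for all $d$ and all $\epsilon,\delta\in(0,1)$. The lower bound holds for $d\ge2$, $\epsilon\le1/4$ and $\delta\le1/2$.*

The condition $d\ge2$ is implicit in the original proof, which divides by $d-1$, and it cannot be dropped. If $\mathcal X$ is a single point and $\mathcal S=\mathcal B=\{0,1\}^{\mathcal X}$, then $d=1$ and one example suffices for all $\epsilon$ and $\delta$.

The two bounds are Lemmas 4 and 6. For the first we use, as Ashkezari and Urner do, the distribution of Ehrenfeucht et al. (1989) and the unfavorable ERM of Daniely et al. (2015).

**Lemma 4** *Suppose $(\mathcal S,\mathcal B)$ one-sided graph-shatters a set of finite size $d\ge2$. For $\epsilon\le1/4$ and $\delta\le1/2$, we have $\mathrm n^{\mathrm{ERM}}_{\mathcal S,\mathcal B}(\epsilon,\delta)\ge (d+\ln\frac1\delta)/(20\epsilon)$.*

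**Proof** Take $U$, $s$ and the $b_V$ from Definition 2. Let $P$ label by $s$, give mass $1-2\epsilon$ to one point of $U$, and spread mass $2\epsilon$ evenly over the other $d-1$ points, which we call light. Both $s$ and $b_U$ have loss zero. Take a benchmark-ERM that returns $b_V$ whenever the sample is labeled by $s$ and its set of points is $V\subseteq U$. This learner errs on every unseen point of $U$.

Suppose it meets the guarantee of Definition 1 with $n$ examples, and let $N$ count the draws that are light. Loss at most $\epsilon$ requires $N\ge(d-1)/2$. By Markov's inequality and the bound $1-u\ge e^{-2u}$ on $[0,1/2]$,
$$\frac12\le\Pr\Big[N\ge\frac{d-1}2\Big]\le\frac{4\epsilon n}{d-1},\qquad \delta\ge\Pr[N=0]=(1-2\epsilon)^n\ge e^{-4\epsilon n}.$$
Hence $d\le2(d-1)\le16\epsilon n$ and $\ln(1/\delta)\le4\epsilon n$. Adding these proves the claim. ∎

When the dimension is infinite, the lemma applies to arbitrarily large sets, so the sample complexity is infinite too.

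We turn to the upper bound. Fix a distribution $P$, independent draws $z_1,z_2,\ldots\sim P$, and $t\in[0,1]$. For a $\{0,1\}$-valued function $f$ with mean $Pf$, and a class $\mathcal F$ of such functions, put
$$W_n(f)=\prod_{i=1}^n\big(1+t(f(z_i)-Pf)\big),\qquad p_k(\mathcal F)=\Pr[\mathcal F\text{ shatters }(z_1,\dots,z_k)].$$
The product is nonnegative, and it is large when the sample substantially overestimates $Pf$. Write $W_n(\mathcal F)=\sup_{f\in\mathcal F}W_n(f)$, with $W_n(\emptyset)=0$.

**Lemma 5** *For every class $\mathcal F$ of $\{0,1\}$-valued functions and every $n\ge0$,*
$$\mathbb E\,W_n(\mathcal F)\le\sum_{k=0}^n\binom nk t^k\,p_k(\mathcal F).$$

**Proof** We use induction on $n$, for all classes at once. For $n=0$, both sides equal $\mathbb 1[\mathcal F\ne\emptyset]$.

For the step, write $z=z_{n+1}$ and $\mathcal F_z^j=\{f\in\mathcal F:f(z)=j\}$. Let $\mathbb E_z$ denote the average over $z$ alone. The last factor of $W_{n+1}(f)$ is a sum of three nonnegative terms:
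$$1+t(f(z)-Pf)=(1-t)+t\,\mathbb 1[f\in\mathcal F_z^1]+t\,\mathbb E_z\mathbb 1[f\in\mathcal F_z^0].$$
Multiply by $W_n(f)$ and use $W_n(f)\,\mathbb 1[f\in\mathcal G]\le W_n(\mathcal G)$ in each term. The resulting bound does not depend on $f\in\mathcal F$, so
$$W_{n+1}(\mathcal F)\le(1-t)\,W_n(\mathcal F)+t\,W_n(\mathcal F_z^1)+t\,\mathbb E_zW_n(\mathcal F_z^0).\tag{1}$$

If one of $\mathcal F_z^0,\mathcal F_z^1$ shatters a tuple, then so does $\mathcal F$. If both do, then $\mathcal F$ also shatters the tuple extended by $z$. Averaging over $z$ and an independent random $k$-tuple gives
$$\mathbb E_z\big[p_k(\mathcal F_z^0)+p_k(\mathcal F_z^1)\big]\le p_k(\mathcal F)+p_{k+1}(\mathcal F).\tag{2}$$

Take expectations in (1). Since $z$ is independent of $z_1,\dots,z_n$, the induction hypothesis applies to all three classes with $z$ held fixed. By (2) and Pascal's rule,
$$\begin{aligned}
\mathbb E\,W_{n+1}(\mathcal F)&\le\sum_{k=0}^n\binom nk t^k\Big((1-t)\,p_k(\mathcal F)+t\,\mathbb E_z\big[p_k(\mathcal F_z^0)+p_k(\mathcal F_z^1)\big]\Big)\\
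&\le\sum_{k=0}^n\binom nk t^k\big(p_k(\mathcal F)+t\,p_{k+1}(\mathcal F)\big)=\sum_{k=0}^{n+1}\binom{n+1}k t^k\,p_k(\mathcal F).\qquad∎
\end{aligned}$$

**Lemma 6** *Let $d=d_G^{\rightarrow}(\mathcal S,\mathcal B)<\infty$, $\operatorname{opt}_P(\mathcal S)=0$, and $n\ge\frac{36}{\epsilon^2}\big(d\ln\frac6\epsilon+\ln\frac2\delta\big)$. With probability at least $1-\delta$ over $S\sim P^n$, every minimizer $\hat b$ of $\mathcal L_S$ over $\mathcal B$ satisfies $\mathcal L_P(\hat b)\le\operatorname{opt}_P(\mathcal B)+\epsilon$.*

**Proof** Let $\mathcal F=\{\ell_b:b\in\mathcal B\}$ and $t=\epsilon/6$. If $\mathcal F$ shatters $k$ examples that some $s\in\mathcal S$ labels correctly, then their domain points are distinct and form a one-sided graph-shattered set, so $k\le d$. Thus, for $k>d$, every $s\in\mathcal S$ errs somewhere on every shattered $k$-tuple, which gives $p_k(\mathcal F)\le k\,\mathcal L_P(s)$. Taking the infimum over $s$ shows that $p_k(\mathcal F)=0$ for $k>d$. By Lemma 5,
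$$\mathbb E\,W_n(\mathcal F)\le\sum_{k\le d}\binom nk t^k\le t^{-d}\sum_{k=0}^n\binom nk t^{2k}=t^{-d}(1+t^2)^n\le t^{-d}e^{nt^2}.\tag{3}$$

Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, every $b\in\mathcal B$ satisfies
$$\ln W_n(\ell_b)\ge nt\big(\mathcal L_S(b)-\mathcal L_P(b)\big)-nt^2.$$
So if $\mathcal L_S(b)-\mathcal L_P(b)>3t$ for some $b$, then $W_n(\mathcal F)>e^{2nt^2}$. By (3) and Markov's inequality, this has probability at most $t^{-d}e^{-nt^2}\le\delta/2$. The class $\{1-\ell_b:b\in\mathcal B\}$ shatters the same tuples as $\mathcal F$, so the same bound holds for deviations in the other direction.

With probability at least $1-\delta$, therefore, $|\mathcal L_S(b)-\mathcal L_P(b)|\le3t=\epsilon/2$ for all $b\in\mathcal B$. On this event, for every $b\in\mathcal B$,
$$\mathcal L_P(\hat b)\le\mathcal L_S(\hat b)+\tfrac\epsilon2\le\mathcal L_S(b)+\tfrac\epsilon2\le\mathcal L_P(b)+\epsilon.\qquad∎$$

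This completes the proof of Theorem 3.

### Between linear and quadratic dependence on the error parameter

It is classical that the rate of ERM improves from $1/\epsilon^2$ towards $1/\epsilon$ as the optimal loss decreases. The usual proof needs a separate symmetrization for relative deviations (Haussler, 1992). Although Theorem 3 does not require this refinement, it also follows from Lemma 5.

**Corollary 7** *Write $\alpha=\operatorname{opt}_P(\mathcal B)$. Lemma 6 remains true when its condition on $n$ is replaced by*
$$n\ge\frac{100(\alpha+\epsilon)}{\epsilon^2}\left(d\ln\frac{10}\epsilon+\ln\frac2\delta\right).$$

**Proof** Take $\eta=\epsilon/10$ and $t=\eta/(\alpha+\epsilon)\le1/10$. In (3), use instead $\sum_{k\le d}\binom nkt^k\le\eta^{-d}(1+\eta t)^n\le\eta^{-d}e^{n\eta t}$. By Markov's inequality, all the products $W_n(\ell_b)$ and $W_n(1-\ell_b)$ are at most $e^{2n\eta t}$, except with probability at most $2\eta^{-d}e^{-n\eta t}\le\delta$. Take logarithms as before, now using $(\ell_b(z)-\mathcal L_P(b))^2\le\ell_b(z)+\mathcal L_P(b)$. For all $b\in\mathcal B$ we get
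$$|\mathcal L_S(b)-\mathcal L_P(b)|\le t\big(\mathcal L_S(b)+\mathcal L_P(b)\big)+2\eta.$$
Thus $\mathcal L_P(b)\le\varphi(\mathcal L_S(b))$ and $\mathcal L_S(b)\le\varphi(\mathcal L_P(b))$ for the increasing affine map $\varphi(a)=((1+t)a+2\eta)/(1-t)$. Since $\hat b$ minimizes $\mathcal L_S$ and $t\alpha\le\eta$,
$$\mathcal L_P(\hat b)\le\varphi(\varphi(\alpha))=\alpha+\frac{4(t\alpha+\eta)}{(1-t)^2}\le\alpha+\frac{0.8\,\epsilon}{0.81}\le\alpha+\epsilon.\qquad∎$$

## 4. Conclusion

The benchmark-ERM theorem follows from one induction and Markov's inequality. Comparative learning enters the upper bound only through the fact that more than $d$ random examples are almost surely not shattered, so the same argument proves uniform convergence for every binary class of finite VC dimension. The logarithm allowed by the $\tilde O$ in the original statement appears here as the factor $\ln(6/\epsilon)$ on $d$. Chaining is known to remove such a factor, and our argument does not. We leave open whether an equally short induction can.
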